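# Inducing Constraints from a List of All Models: CNF Minimisation Stays Σ₂ᵖ-Complete, with a Tight Approximation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer set program typically has rules that guess candidates and constraints that reject the wrong ones. We study how to induce the fewest constraints, without new atoms, from the complete list of intended stable models. When the background only guesses truth values, this means finding a smallest CNF from the explicit list of its satisfying assignments. CNF minimisation is known to be $\Sigma_2^p$-complete when the input is a formula. We prove that it remains so for lists. Moreover, for every $\varepsilon>0$ it is $\Sigma_2^p$-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of atoms. The exponent is optimal unless the polynomial hierarchy collapses: for every possibilistic normal background program, a randomised polynomial-time algorithm with an NP oracle finds constraints within a factor $1+n/\log n$ of the minimum. The construction also shows, unconditionally, that $2^{n^{1-\varepsilon}}$ negative examples can be too few to replace the statement that the list is complete.

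## 1 Introduction

Inductive learning of answer set programs seeks a short program that explains observed stable models. Hu et al. (2025) developed a framework for this problem over possibilistic normal programs. They characterised the solvable tasks, including *complete* tasks, whose positive examples are all the intended models. Their algorithm for minimal solutions has a doubly exponential time bound. They did not determine the complexity of minimisation, and they proposed hypotheses with constraints as future work.

Constraints and complete tasks belong together. The background generates candidates, the user lists the acceptable ones, and the learner must explain why the others are rejected.

**Example 1.1.** A background program generates every combination of three medicines $a,b,c$. The only admissible prescriptions are $\emptyset$ and $\{a,b,c\}$. They are described exactly by
$$\leftarrow a,\ \mathit{not}\ b.\qquad \leftarrow b,\ \mathit{not}\ c.\qquad \leftarrow c,\ \mathit{not}\ a.$$
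Three constraints are needed, since a constraint that rejects two singletons also rejects $\emptyset$. Now replace the middle constraint by $\leftarrow b,\ \mathit{not}\ a$. The result is still a minimal explanation of the negative examples $\{a\},\{b\},\{c\}$, but it admits $\{a,b\}$.

Here the learner is minimising a formula in conjunctive normal form (CNF), given the list of its models. CNF minimisation is $\Sigma_2^p$-complete when the input is a formula (Umans 2001), and NP-complete when it is a full truth table (see Allender et al. 2008). A list of models looks closer to a truth table. Any clause can be tested against it at once, and an equivalent CNF can be written down directly. One might therefore expect a SAT or answer set solver to suffice for minimisation. We show that it does not, unless the polynomial hierarchy collapses, and we determine how close it can get.

The contributions are as follows.

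- Finding a smallest CNF from the list of its models is $\Sigma_2^p$-complete. For every $\varepsilon>0$ it is $\Sigma_2^p$-hard to approximate within $n^{1-\varepsilon}$, even if the size of every listed model is bounded by a constant depending on $\varepsilon$ (Theorem 3.2). This holds whether clauses or literals are counted. It strengthens Umans's completeness theorem, since a list can be converted to a formula in polynomial time.
- With an NP oracle and random bits, constraints can be induced in polynomial time within a factor $1+n/\log n$ of the minimum, for any possibilistic normal background (Theorem 4.1). The exponent in the lower bound is thus the right one.
- The same two bounds hold for decision trees, ordered binary decision diagrams (OBDDs) and DNFs, if the running time may also depend polynomially on the optimum (Corollary 5.1).
- On some tasks with polynomially many positive examples, no choice of $2^{n^{1-\varepsilon}}$ negative examples makes a minimal solution exact (Theorem 5.1).

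Section 2 fixes notation. Section 3 defines the task and develops the lower bound, and Section 4 gives the algorithm. Section 5 treats variants, Section 6 discusses related work, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ has base two.

### 2.1 Programs and induction tasks

A *normal logic program* (NLP) $B$ is a finite set of rules $p\leftarrow P,\ \mathit{not}\ Q$, where $p$ is an atom and $P,Q$ are sets of atoms. Its *reduct* by a set $I$ consists of the rules $p\leftarrow P$ for which $Q\cap I=\emptyset$. The set $I$ is a *stable model*, written $I\in SM(B)$, if it is the least model of this reduct.

A *possibilistic* NLP $\overline B$ attaches a weight from a finite chain to each rule of an NLP $B$. Its possibilistic stable models are sets of weighted atoms, and they form the set $PSM(\overline B)$. We need only one fact about them: erasing weights is a bijection from $PSM(\overline B)$ to $SM(B)$ (Nicolas et al. 2006, Proposition 10). Our lower bounds use a single weight, which we omit.

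Following Hu et al. (2025), a solution of an *induction task* $\langle \overline B,E^+,E^-\rangle$ is a program over the atoms of the task. After it is added to $\overline B$, all members of $E^+$ and no member of $E^-$ must be possibilistic stable models. In a *complete task* $\langle\overline B,E^+\rangle$, the possibilistic stable models must be exactly the members of $E^+$. A solution is *minimal* if it has the fewest rules.

### 2.2 Clauses and constraints

A *clause* $P\to Q$ is falsified by a set $X$ exactly when $P\subseteq X$ and $Q\cap X=\emptyset$. We identify it with the *constraint* $\leftarrow P,\ \mathit{not}\ Q$. Its *length* is $|P|+|Q|$.

Let $S$ be a nonempty family of subsets of an $n$-element set $V$. Among the CNFs over $V$ whose set of models is $S$, let $\mathrm{cnf}(S)$ be the least number of clauses and $\mathrm{len}(S)$ the least total length. Then
$$\mathrm{cnf}(S)\le n|S|,\qquad \mathrm{cnf}(S)\le \mathrm{len}(S)\le n^2|S|.\tag{1}$$
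For the upper bounds, read the members of $S$ as bit strings and forbid every minimal prefix that begins none of them (compare Zanuttini and Hébrard 2002).

The problem of deciding a sentence $\exists x\forall y\,\varphi(x,y)$, with $\varphi$ propositional, is $\Sigma_2^p$-complete. The class $\mathrm{BPP}^{\mathrm{NP}}$ is randomised polynomial time with an NP oracle. If it contains $\Sigma_2^p$, the polynomial hierarchy collapses.

## 3 Constraint Induction Tasks

We first define the task and relate it to CNF minimisation. We then encode a succinct hitting problem in a short list of models.

**Definition 3.1 (Constraint induction task).** A *constraint induction task* is a pair $\langle\overline B,E^+\rangle$, where $\overline B$ is a possibilistic NLP and $E^+$ is a nonempty, explicitly listed subset of $PSM(\overline B)$. A *solution* is a set $F$ of constraints over the atoms of $\overline B$ such that
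$$E^+=\{\overline I\in PSM(\overline B): I\models F\}.$$

The simplest background makes a free guess. Let $B_V$ consist of the rules $v\leftarrow\mathit{not}\ v'$ and $v'\leftarrow\mathit{not}\ v$ for $v\in V$. Its stable models are the sets $I_X=X\cup\{v':v\in V\setminus X\}$ for $X\subseteq V$. The *guess task* of $S$ is $\langle B_V,E_S\rangle$, where $E_S=\{I_X:X\in S\}$.

**Proposition 3.1 (Guess tasks).** *For nonempty $S$, the least number of constraints that solve the guess task of $S$ is $\mathrm{cnf}(S)$. So is the least number of normal rules that solve it as a complete task.*

A lower bound on $\mathrm{cnf}(S)$ therefore applies to both hypothesis languages. We start from the following problem.

**Definition 3.2 (Hitting instance).** A *hitting instance of size $L$* is a pair $(\Phi,O)$. Here $\Phi$ is a satisfiable 3-CNF with variable set $[L]$ and at most $L$ clauses, and $O\subseteq[L]$ is a set of *outputs*. A set $T\subseteq O$ is *hitting* if every model $\alpha$ of $\Phi$ has $\alpha_t=1$ for some $t\in T$. We require $O$ itself to be hitting, and we write $\tau$ for the least size of a hitting set.

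Note that $1\le\tau\le L$. The next proposition is a form of the known inapproximability of Succinct Set Cover (Umans 1999; Ta-Shma et al. 2007). The appendix derives the exact form that we need.

**Proposition 3.2 (Hitting gap).** *For every $\delta\in(0,1)$ there is a polynomial-time map from sentences $\exists x\forall y\,\varphi$ to hitting instances such that $\tau\le L^\delta$ if the sentence is true, and $\tau\ge L^{1-\delta}$ if it is false. The size $L$ can be made to exceed any given constant.*

The models of $\Phi$ may be exponentially many, so we cannot list them. We shall list fragments of constant size instead. A short CNF must force every large set to contain a whole model of $\Phi$, while the fragments must hide such sets from other short clauses.

Fix integers $1\le b<c$ and put $r=c^2+2c$. In polynomial time one can construct a family $\mathcal H$ of $O(\log L)$ functions $[3L]\to[r]$ such that every set of at most $r$ elements is mapped injectively by some member (Alon et al. 1995). Implied constants may depend on $b$ and $c$.

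**Definition 3.3 (Frame).** The *frame* of a hitting instance has the following set $U$ of atoms:

- *position atoms* $[t,v]$, for $t\in[L]$ and $v\in\{0,1\}$;
- *flags* $f_j$, for $j\in[c]$;
- *selectors* $s_{j,h}$, for $j\in[c]$ and $h\in\mathcal H$.

The atoms $f_j$ and $s_{j,h}$ have *colour* $j$. For large $L$ we have $|U|\le3L$, and we identify $U$ with a subset of $[3L]$. The clauses of the frame are:

- **(F1)** $P\to\emptyset$ for each clause of $\Phi$, where $P$ consists of the at most three position atoms that falsify its literals;
- **(F2)** $\emptyset\to\{[1,0],[1,1]\}$, and $\{[t,v],f_j\}\to\{[t+1,0],[t+1,1]\}$ for $t<L$, $v\in\{0,1\}$ and $j\equiv t\pmod c$;
- **(F3)** $\{[t,1]\}\to\{f_j\}$ for $t\in O$ and $j>b$;
- **(F4)** $\emptyset\to\{f_j\}\cup\{s_{j,h}:h\in\mathcal H\}$ for each $j$;
- **(F5)** $\{s_{j,h},u,u'\}\to\{f_j\}$ for all $j,h$ and all distinct $u,u'\in U\setminus\{s_{j,h}\}$ with $h(u)=h(u')$.

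A model of the frame is *full* if it contains every flag, and *small* otherwise. For $t\in O$, let $C_t$ be the clause $\{[t,1],f_1,\dots,f_b\}\to\emptyset$.

If all flags are present, (F2) propagates through all positions. A single missing flag stops the propagation every $c$ steps. It also activates a selector, which bounds the size of the model.

**Lemma 3.1 (Small and full models).**

1. *A small model has at most $(c+1)^2$ atoms.*
2. *A small model satisfies $C_t$ for every $t\in O$.*
3. *For every full model there is a model $\alpha$ of $\Phi$ such that the full model falsifies $C_t$ whenever $t\in O$ and $\alpha_t=1$.*

Hence adding the clauses $C_t$ of a hitting set to the frame leaves exactly the small models. The next lemma limits the other ways of achieving this.

For a model $\alpha$ of $\Phi$, let $W_\alpha$ consist of all atoms $[t,\alpha_t]$, all flags and all selectors. The *starts* of a set $P\subseteq U$ are the number $1$ and the positions that occur in $P$. Its *window* is
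$$\mathrm{win}(P)=\{t'\in[L]: t\le t'<t+c\text{ for some start }t\text{ of }P\}.$$
The window does not depend on $\alpha$, and it has at most $c^2$ elements when $|P|<c$.

**Lemma 3.2 (Fragments).** *Let $\alpha$ be a model of $\Phi$, and let $P\subseteq W_\alpha$ with $|P|<c$. Suppose that $|P|<b$, or that $\alpha_t=0$ for all $t\in O\cap\mathrm{win}(P)$. Then some small model $X$ satisfies $P\subseteq X\subseteq W_\alpha$.*

The single clause $\{f_1,\dots,f_c\}\to\emptyset$ still removes all full models. We make long left sides expensive by giving each atom many interchangeable copies.

**Definition 3.4 (The list).** Let $g\ge2$ and $V=U\times[g]$. For $X\subseteq V$, let $\widehat X$ be its projection to $U$. Call $X$ *proper* if it contains at most one copy of each atom. The list $S$ consists of the proper sets $X$ for which $\widehat X$ is a small model.

**Theorem 3.1 (From hitting sets to lists).** *Fix $1\le b<c$. For hitting instances of sufficiently large size $L$, the list $S$ is nonempty and computable in time polynomial in $L$ and $g$. It has $n\le3gL$ atoms, its members have size at most $(c+1)^2$, and*
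$$\min\Big\{\frac{g^c}{2},\ \frac{g^b\,\tau}{2c^2}\Big\}\ \le\ \mathrm{cnf}(S)\ \le\ \mathrm{len}(S)\ \le\ (b+1)\,g^{b+1}\tau+O(g^4L^3).$$

We take $g$ to be a small power of $L$, and $b$ and $c$ to be large constants. The two bounds then differ by a factor $O(g)$, while $n$ stays close to $L$. This gives the main result.

**Theorem 3.2 (Minimum CNF from a list of models).** *For every $\varepsilon>0$ there are a constant $R$ and a polynomial-time map from sentences $\exists x\forall y\,\varphi$ to pairs $(S,k)$ with the following properties. The family $S$ is a nonempty explicit list of subsets of an $n$-element set, each of size at most $R$, and*

1. *if the sentence is true, then $\mathrm{cnf}(S)\le\mathrm{len}(S)\le k$;*
2. *if the sentence is false, then $\mathrm{len}(S)\ge\mathrm{cnf}(S)>n^{1-\varepsilon}k$.*

**Corollary 3.1 (Complexity of minimal solutions).** *For each quantity below, deciding whether it is at most a given integer is $\Sigma_2^p$-complete. Approximating it within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard for every $\varepsilon>0$, where $n$ is the number of atoms of the input.*

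1. *$\mathrm{cnf}(S)$, and likewise $\mathrm{len}(S)$, for an explicit nonempty list $S$.*
2. *The least number of constraints that solve a constraint induction task.*
3. *The least number of normal rules that solve a guess task as a complete task.*

## 4 Algorithms for Computing Small Solutions

Induction systems call a solver as a subroutine, which we model by an NP oracle. Algorithm 1 shows that such a system can reach the exponent of Theorem 3.2.

Let the task have $n\ge2$ atoms, and let $S$ be $E^+$ with the weights erased. Call $I$ *spurious for $F$* if $I\in SM(B)\setminus S$ and $I\models F$.

**Algorithm 1** SampleAndFit$(\overline B,E^+)$

1. Set $F:=\emptyset$, $k_0:=n^2|S|$ and $m:=n(2nk_0+n+2)$.
2. While some set is spurious for $F$, repeat lines 3 to 5.
3. Draw $m$ spurious sets independently and uniformly, and collect them in $E^-$.
4. Find a smallest set $A$ of constraints that is satisfied by all members of $S$ and by no member of $E^-$.
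5. Set $F:=F\cup A$.
6. Return $F$.

Line 4 solves an induction task with explicit positive and negative examples. A complete task is thus reduced to a short sequence of ordinary ones.

**Theorem 4.1 (Guarantee of Algorithm 1).** *Algorithm 1 can be implemented with an NP oracle so that, on every constraint induction task and with probability at least $2/3$, it returns in polynomial time a solution with at most $1+n/\log n$ times the minimum number of constraints. The same holds for total length if line 4 minimises length.*

Without the oracle, little can be gained over the trivial bound $n|S|$ in (1). This follows by adapting the graph products of Alekhnovich et al. (2008) to complete lists.

**Proposition 4.1 (The oracle is needed).** *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates $\mathrm{cnf}(S)$ from the list $S$ within $(n|S|)^{1-\varepsilon}$.*

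## 5 Variants of Constraint Induction Tasks

### 5.1 Negative examples in place of completeness

One could try to solve a complete task by collecting counterexamples and recomputing a minimal solution until it becomes exact. This can require almost exponentially many counterexamples, however they are chosen. No complexity assumption is involved.

**Theorem 5.1 (Number of negative examples).** *For every $\varepsilon>0$ and infinitely many $n$, there is a guess task $\langle B_V,E_S\rangle$ with $|V|=n$ and $|E_S|$ polynomial in $n$ that has the following property. For every $E^-$ disjoint from $E_S$ with $|E^-|\le2^{n^{1-\varepsilon}}$, and every minimal solution $H$ of $\langle B_V,E_S,E^-\rangle$, the program $B_V\cup H$ has a stable model outside $E_S$.*

Algorithm 1 escapes this bound because it keeps the constraints of earlier rounds.

### 5.2 Other representations of the models

The lower bound needs only that a list can be converted into the input format. The upper bound needs only that clauses can be tested against the input.

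**Corollary 5.1 (Compiled inputs).** *Let a nonempty family $S$ be given as a decision tree, an OBDD or a DNF. For every $\varepsilon>0$, approximating $\mathrm{cnf}(S)$ within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, even when $\mathrm{cnf}(S)$ is polynomially bounded. With an NP oracle, the ratio $1+n/\log n$ is achievable with probability at least $2/3$, in time polynomial in the input size and $\mathrm{cnf}(S)$.*

When the input is itself a CNF, the selectors can be dropped. This gives a bound in terms of the input length, for which we claim no matching algorithm.

**Proposition 5.1 (CNF input).** *For every $\varepsilon>0$, given a CNF of length $N$, it is $\Sigma_2^p$-hard to approximate within $N^{1/2-\varepsilon}$ either the least number of clauses or the least length of an equivalent CNF.*

## 6 Related Work

### 6.1 Induction from models

Complete tasks and minimal solutions are taken from Hu et al. (2025). Law et al. (2018) proved that deciding solvability in their framework for learning from answer sets is $\Sigma_2^p$-complete. Their tasks have a prescribed hypothesis space and partial examples. Guess tasks have neither, and they are always solvable.

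Describing an explicit relation by a formula is the structure identification problem of Dechter and Pearl (1992). Kavvadias and Sideri (1998) showed that deciding whether a list is the set of models of some 3-CNF is coNP-complete. Listing local fragments, so that a satisfying assignment appears as an unlisted model, goes back to their reduction. Babin (2026) proved coNP-completeness of checking that a list of characteristic models of a Horn theory is complete. These hardness results concern exactness. Our lower bound must also control the cost of every CNF, of any width, that is exact.

Algorithm 1 combines the Occam bound of Blumer et al. (1987) with greedy covering. Sampling with an NP oracle was used for exact learning by Bshouty et al. (1996). Hellerstein and Raghavan (2005) proved lower bounds on certificates for DNF size, which are close in spirit to Theorem 5.1. In that theorem the learner already knows every positive example.

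### 6.2 Two-level minimisation

Results on DNFs and CNFs correspond by negation. For formula input, Umans (1999) proved polynomial inapproximability. Dick and Umans (2009) raised the exponent in the input length to $1/3$ and $1/2$ for different variants, and matched $1/2$ for one of them by a randomised algorithm with an NP oracle. Proposition 5.1 gives the larger exponent for the unrestricted problem under both measures. Hardness for formulas does not imply hardness for lists, since a formula can have exponentially many models.

Truth-table input was studied by Allender et al. (2008) and Feldman (2009). Our input is, dually, a function given by its zeros. Extremal and typical DNF sizes of such functions are studied by Mubayi et al. (2006) and by Granin and Maximov (2015). We know of no earlier published proof of $\Sigma_2^p$-hardness for this input.

Buchfuhrer and Umans (2011) make a variable expensive by replacing it with a block of fresh variables; see also Jaakkola (2026). Our copies are a related device, whose cost multiplies over the left side of a clause. Lemma 3.2 was suggested by the probing model of Ishai et al. (2003), in which a few wires reveal nothing about a computation. The new ingredient is the frame, which provides such hiding with polynomially many small models and few defining clauses.

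## 7 Concluding Remarks

Knowing every model of a CNF leaves its minimisation at the second level of the polynomial hierarchy. With a solver and random bits, the fewest constraints can be approximated within about $n/\log n$. No fixed smaller exponent is possible unless the hierarchy collapses.

Our results leave a gap between $n^{1-\varepsilon}$ and $n/\log n$, and we do not know whether the random bits can be removed. Theorem 4.1 covers arbitrary normal hypotheses only on guess tasks. Hypotheses with invented atoms are outside our analysis.

## Appendix: Proofs

### Proposition 3.1 (Guess tasks)

*Proof.* The reduct of $B_V$ by $I_X$ consists of the facts in $I_X$. So for any program $H$, the set $I_X$ is a stable model of $B_V\cup H$ exactly when it satisfies $H$ classically. Replacing each $v'$ by $\neg v$ turns a rule or a constraint into a clause over $V$. A solution of either kind therefore gives a CNF for $S$ with at most as many members.

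Conversely, a CNF for $S$ is itself a solution by constraints. To obtain normal rules, take a clause $P\to Q$ of this CNF and put $D=\{v':v\in P\}\cup Q$. This set is nonempty because $S$ is nonempty. Choose $a\in D$ and form the rule $a\leftarrow\mathit{not}\ D$. If a set $J$ meets $D$, the rule vanishes from the reduct by $J$. Otherwise it yields the fact $a\notin J$, and $J$ is not stable. These rules therefore retain exactly those $I_X$ for which $X$ satisfies the CNF, and they create no new stable model. ∎

### Proposition 3.2 (Hitting gap)

We use the following theorem of Guruswami et al. (2009). For each constant $\gamma>0$ and all $2\le K\le2^m$, there is a function $\Gamma:\{0,1\}^m\times[D]\to[M]$ with
$$D=O\big((m\log K)^{1+1/\gamma}\big),\qquad M\le D^2K^{1+\gamma},$$
such that $|\Gamma(A\times[D])|\ge D|A|/2$ whenever $|A|\le K$. It is computable in time polynomial in $m$. Write $\Gamma(x)$ for $\Gamma(\{x\}\times[D])$.

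*Proof.* Pad the sentence so that $|x|=\ell$, the size of $\varphi$ and $|y|$ are at most $\ell$, and $\ell$ exceeds a suitable constant. Put $\gamma=\delta/2$ and $K=\ell^\kappa<2^\ell$, for an integer constant $\kappa$ chosen below. Encode the strings of length at most $\ell$ by $m=\ell+1$ bits.

Consider a circuit with the following inputs:

- bits $o_1,\dots,o_M$;
- strings $x_1,\dots,x_K$ of length at most $\ell$, and strings $y_1,\dots,y_K$;
- for each $i\in[K]$ and $e\in\{0,1\}$, a *key*, which is tagged as a string or as a number in $[M]$.

The circuit accepts when four conditions hold.

- (a) The string $x_1$ is empty.
- (b) If $|x_i|=\ell$, then $\varphi(x_i,y_i)$ is false.
- (c) If $|x_i|<\ell$, then the key of $(i,e)$ is the string $x_ie$ or a number in $\Gamma(x_ie)$.
- (d) Every key is one of $x_1,\dots,x_K$ or a number $u$ with $o_u=1$.

To check (d), form a table that contains the strings $x_i$ and one entry for each $u\in[M]$. That entry is $u$ if $o_u=1$, and $x_1$ otherwise. Sort the table together with the keys, placing table entries before equal keys. Then (d) holds exactly when every key is immediately preceded by an item of equal value. Batcher's (1968) network sorts $q$ items with $O(q\log^2q)$ comparators, and our items have $O(\ell)$ bits.

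Introduce a variable for each gate. This gives a 3-CNF $\Phi$ with at most $K^{1+\gamma}\ell^a$ variables and clauses, where we may also assume $\ell D\le\ell^a$. Since $\log K\le\ell$, the constant $a$ depends on $\gamma$ but not on $\kappa$. Choose $\kappa\ge a/\gamma$, so that $\ell^a\le K^\gamma$. Add unused variables until there are $L=\lceil K^{1+2\gamma}\rceil$. Let $O$ consist of the variables $o_u$.

The formula $\Phi$ is satisfiable: take every $x_i$ empty and every $o_u=1$. If every $o_u=0$, then (a), (c) and (d) force all $2^\ell$ strings of length $\ell$ to occur among the $x_i$. This is impossible, so $O$ is hitting.

Suppose that $\forall y\,\varphi(x^*,y)$ holds. Let $T$ be the union of the sets $\Gamma(z)$ over the nonempty prefixes $z$ of $x^*$. If $o_u=0$ for all $u\in T$, then (a), (c) and (d) force each prefix in turn to occur among the $x_i$. Then $x^*$ occurs, contradicting (b). Hence $\tau\le\ell D\le K^\gamma\le L^\delta$.

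Suppose that the sentence is false, and let $|T|<K/2$. By expansion, fewer than $K$ strings $z$ have $\Gamma(z)\subseteq T$. Let $x_1,\dots,x_K$ list the empty string followed by all these strings, with repetitions. Set $o_u=0$ exactly for $u\in T$. Every extension $x_ie$ is either listed or has a neighbour outside $T$, so suitable keys exist. When $|x_i|=\ell$, use the key $x_1$ and a string $y_i$ that falsifies $\varphi(x_i,\cdot)$. The circuit accepts, so $T$ is not hitting. Hence $\tau\ge K/2\ge L^{1-2\gamma}$ for large $\ell$. ∎

### Lemma 3.1 (Small and full models)

*Proof.* Let $X$ be a model of the frame.

1. Suppose that $f_j\notin X$. By (F4), some $s_{j,h}$ lies in $X$. By (F5), $h$ is injective on $X\setminus\{s_{j,h}\}$. So $|X|\le r+1=(c+1)^2$.
2. If $X$ falsifies $C_t$, it contains $f_1,\dots,f_b$ and $[t,1]$. By (F3) it contains the other flags, so it is full.
3. If $X$ is full, then (F2) and induction give, for every $t$, a value $\alpha_t$ with $[t,\alpha_t]\in X$. By (F1), $\alpha$ satisfies $\Phi$. If $t\in O$ and $\alpha_t=1$, then $X$ contains the left side of $C_t$. ∎

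### Lemma 3.2 (Fragments)

*Proof.* Let $j$ be the least colour that does not occur in $P$. It exists because $|P|<c$, and $j\le b$ if $|P|<b$.

For each start $t$ of $P$, let $t^+$ be the least $t'\ge t$ such that $t'\equiv j\pmod c$ or $t'=L$. Call $\{t,\dots,t^+\}$ a *run*. All runs lie in $\mathrm{win}(P)$. Put
$$Y=P\ \cup\ \{[t,\alpha_t]:t\text{ lies in a run}\}\ \cup\ \{f_i:i\ne j\}.$$
Then $Y$ has no atom of colour $j$, and $|Y|\le(c-1)+c^2+(c-1)\le r$. Choose $h\in\mathcal H$ injective on $Y$, and let $X=Y\cup\{s_{j,h}\}$. Clearly $P\subseteq X\subseteq W_\alpha$ and $f_j\notin X$. We check the clauses.

- (F1) holds because $X\subseteq W_\alpha$ and $\alpha\models\Phi$.
- For (F2), the positions in $X$ are exactly those in runs, and they include $1$. Let $t<L$ be such a position. If $t\equiv j$, the clause holds because $f_j\notin X$. Otherwise $t$ does not end its run, so position $t+1$ occurs in $X$.
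- (F3) holds if $j\le b$, since $X$ then contains all $f_i$ with $i>b$. If $j>b$, then $|P|\ge b$. The hypothesis then implies that $X$ contains no $[t,1]$ with $t\in O$.
- For colours $i\ne j$, (F4) and (F5) hold because $f_i\in X$. For colour $j$, the only selector in $X$ is $s_{j,h}$, and $h$ is injective on the rest of $X$.

So $X$ is a small model. ∎

### Theorem 3.1 (From hitting sets to lists)

*Proof.* By Lemma 3.1(1), the members of $S$ have size at most $(c+1)^2$. So $S$ can be listed by testing all sets of at most that size. It is nonempty by Lemma 3.2 with $P=\emptyset$.

*Upper bound.* The *lift* of a clause $P\to Q$ over $U$ is a set of $g^{|P|}$ clauses over $V$. Their left sides are all the choices of one copy of each atom in $P$, and their right side is $Q\times[g]$. A set $X$ satisfies the lift exactly when $\widehat X$ satisfies $P\to Q$.

Let $F_0$ consist of the lifts of the frame clauses and the binary clauses that express properness. The frame has $O(L^2\log L)$ clauses, each with at most three atoms on the left. All have at most two atoms on the right, except the $c$ clauses (F4). So $F_0$ has length $O(g^4L^3)$.

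Add the lifts of the clauses $C_t$ for $t$ in a smallest hitting set. They have total length $(b+1)g^{b+1}\tau$. By Lemma 3.1(2) and (3), the models of the resulting CNF are exactly the members of $S$.

*Lower bound.* Let $F$ be a CNF for $S$ with $|F|<g^c/2$. Choose a function $\pi:U\to[g]$ uniformly at random, and write $X^\pi=\{(u,\pi(u)):u\in X\}$ for $X\subseteq U$.

Call a clause $P\to Q$ of $F$ *active* if $P\subseteq U^\pi$. This has probability at most $g^{-|P|}$. The probability that some active clause has $|P|\ge c$ is therefore less than $1/2$. By Markov's inequality, the probability that more than $2|F|/g^b$ active clauses have $|P|\ge b$ is at most $1/2$. Fix a function $\pi$ for which neither event occurs.

Let $T$ be the set of outputs that lie in $\mathrm{win}(\widehat P)$ for some active clause $P\to Q$ with $|P|\ge b$. Then $|T|\le2c^2|F|/g^b$. We claim that $T$ is hitting.

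Let $\alpha\models\Phi$. The set $W_\alpha^\pi$ is not in $S$, since its projection contains every flag. So it falsifies some clause $P\to Q$ of $F$. This clause is active, $\widehat P\subseteq W_\alpha$, and $|\widehat P|=|P|<c$.

Suppose that a small model $X$ satisfied $\widehat P\subseteq X\subseteq W_\alpha$. Then $P\subseteq X^\pi\subseteq W^\pi_\alpha$, so the member $X^\pi$ of $S$ would falsify the same clause. This is impossible. By Lemma 3.2, it follows that $|P|\ge b$ and that $\alpha_t=1$ for some $t\in O\cap\mathrm{win}(\widehat P)$. This $t$ lies in $T$, which proves the claim.

Hence $\tau\le2c^2|F|/g^b$. ∎

### Theorem 3.2 (Minimum CNF from a list of models)

*Proof.* For $\delta\in(0,1)$, put
$$g=\lceil L^\delta\rceil,\qquad b=4+\lceil3/\delta\rceil,\qquad c=b+\lceil1/\delta\rceil.\tag{2}$$
Then $g^b\ge g^4L^3$ and $g^c\ge g^bL\ge g^b\tau$. By Theorem 3.1 there is an integer constant $C$ with
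$$\frac{g^b\tau}{2c^2}\le\mathrm{cnf}(S)\le\mathrm{len}(S)\le Cg^{b+1}\tau,\qquad n=O(L^{1+\delta}).\tag{3}$$

We may assume $\varepsilon<1$. Take $\delta=\varepsilon/5$, apply Proposition 3.2, and set $k=Cg^{b+2}$ and $R=(c+1)^2$.

If the sentence is true, then $\tau\le g$, so $\mathrm{len}(S)\le k$. If it is false, then
$$\frac{\mathrm{cnf}(S)}{k}\ge\frac{L^{1-\delta}}{2c^2Cg^2}=\Omega(L^{1-3\delta}).$$
On the other hand, $n^{1-\varepsilon}=O(L^{(1+\delta)(1-5\delta)})=O(L^{1-4\delta})$. So $\mathrm{cnf}(S)>n^{1-\varepsilon}k$ once $L$ exceeds a constant. ∎

### Corollary 3.1 (Complexity of minimal solutions)

*Proof.* By (1), there is always a solution of polynomial size. Guess a solution, and check for every interpretation that it is accepted exactly when it is listed. Each check takes polynomial time, so the problems are in $\Sigma_2^p$.

Hardness follows from Theorem 3.2 and Proposition 3.1. A guess task has twice as many atoms as its list, and this factor is absorbed by using $\varepsilon/2$ in place of $\varepsilon$. ∎

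### Theorem 4.1 (Guarantee of Algorithm 1)

We use the theorem of Bellare et al. (2000). For each NP relation there is a randomised polynomial-time algorithm with an NP oracle that, on an input with a witness, outputs a witness with at least constant probability. Conditioned on success, the witness is uniformly distributed.

*Proof.* Being spurious is decidable in polynomial time. So line 2 is one oracle query, and the cited theorem implements line 3. By repeating the sampler, we make the probability of any sampling failure in the first $n+1$ rounds less than $1/6$.

An optimal solution of the task is always a candidate in line 4. Hence $A$ costs at most the optimum. By (1), it has at most $k_0$ clauses under either measure. Candidates can be checked in polynomial time, so the oracle finds $A$ by binary search and prefix search.

There are at most $(4^n+1)^{k_0}\le e^{2nk_0}$ sets of at most $k_0$ clauses. Fix a round, and consider such a set that is satisfied by more than a $1/n$ fraction of the currently spurious sets. The probability that no sample satisfies it is at most $e^{-m/n}$. So, except with probability $e^{-n-2}$, the round divides the number of spurious sets by at least $n$.

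Put $t=\lfloor n/\log n\rfloor+1\le n+1$. The probability that one of the first $t$ rounds fails in this way is at most $(n+1)e^{-n-2}<1/6$. If none fails, at most $2^n/n^t<1$ spurious sets remain. The returned set $F$ is then a solution, and it costs at most $t$ times the optimum. ∎

### Proposition 4.1 (The oracle is needed)

For a graph on $p$ vertices, let $\chi$ and $\chi_f$ be its chromatic and fractional chromatic numbers. Then $\chi\le(1+\ln p)\chi_f$ (Lovász 1975). For every $\eta>0$, approximating $\chi$ within $p^{1-\eta}$ is NP-hard (Zuckerman 2007).

*Proof.* Assume $\varepsilon<1$, and take a graph with at least one edge. Put $d=\lceil12/\varepsilon\rceil$, and let $V$ consist of $d$ disjoint copies of the vertex set, called blocks. A *transversal* has one vertex in each block. Let $S$ consist of the sets that meet one block in an edge and every other block in one vertex. Then $n|S|=O(p^{d+2})$.

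With $O(p^4)$ clauses we exclude empty blocks, nonadjacent pairs in a block, triples in a block, and pairs in two blocks at once. Only $S$ and the transversals remain. Fix an optimal colouring. For each choice of one colour class per block, add the clause requiring some atom outside the chosen classes. These clauses hold on $S$ and exclude every transversal. So $\mathrm{cnf}(S)\le\chi^d+O(p^4)$.

Now take any clause that holds on $S$. The transversals that falsify it form a product $A_1\times\dots\times A_d$. If this product is nonempty, every $A_i$ is independent. Otherwise the union of two falsifying transversals would lie in $S$ and falsify the clause.

By linear programming duality, there are nonnegative vertex weights of total $\chi_f$ that give each independent set weight at most $1$. Weight each transversal by the product of its vertex weights. The total is $\chi_f^d$, and each clause excludes weight at most $1$. So $\mathrm{cnf}(S)\ge\chi_f^d$.

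Taking $d$-th roots, an $(n|S|)^{1-\varepsilon}$-approximation of $\mathrm{cnf}(S)$ determines $\chi$ within a factor $O(p^{1-\varepsilon+6/d}\log p)$. For large $p$ this is at most $p^{1-\varepsilon/3}$. ∎

### Theorem 5.1 (Number of negative examples)

*Proof.* Assume $\varepsilon<1$. Let $\Phi$ encode a linear-size circuit checking that at least half of its $K$ inputs are true, and let $O$ be those inputs. This is a hitting instance with $L=\Theta(K)$ and $\tau>K/2$. Construct $S$ with the parameters (2) for $\delta=\varepsilon/3$. By (3), $\mathrm{cnf}(S)=\Omega(g^bL)$.

Let $|E^-|\le q=2^{n^{1-\varepsilon}}$, and start with the CNF $F_0$ from the proof of Theorem 3.1. Consider a negative example that is a stable model of $B_V$ and satisfies $F_0$. It has the form $I_X$ with $\widehat X$ full, so Lemma 3.1(3) assigns it a model of $\Phi$.

Every model of $\Phi$ makes at least half of the outputs true. So in any collection of models, some output is true in at least half of them. Choosing greedily, at most $1+\log q$ outputs hit all the assigned models. Add the lifts of their clauses $C_t$ to $F_0$, and convert the clauses to rules as in Proposition 3.1.

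This gives a solution of $\langle B_V,E_S,E^-\rangle$. Since $\log q=O(L^{(1+\delta)(1-3\delta)})=O(L^{1-2\delta})$, its size is
$$O\big(g^{b+1}(1+\log q)\big)=O(g^bL^{1-\delta}).$$
For large $K$ this is less than $\mathrm{cnf}(S)$. By Proposition 3.1, a minimal solution $H$ therefore does not solve the complete task. It covers $E_S$, so $B_V\cup H$ has a further stable model. ∎

### Corollary 5.1 (Compiled inputs)

*Proof.* A list gives a DNF directly, and its prefix tree gives a decision tree and an OBDD. Hardness thus follows from Theorem 3.2 and (1).

In each of the three formats one can test in polynomial time whether a set belongs to $S$ and whether a clause holds on $S$. Run Algorithm 1 with $2^V$ in place of $SM(B)$, trying $k_0=1,2,4,\dots$. Abandon a run if sampling fails, if line 4 needs more than $k_0$ clauses, or if more than $\lfloor n/\log n\rfloor+1$ rounds are needed. Every completed run achieves the ratio. By the proof of Theorem 4.1, the first run with $k_0\ge\mathrm{cnf}(S)$ completes with probability at least $2/3$. ∎

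### Proposition 5.1 (CNF input)

*Proof.* Delete the selectors and the clauses (F4) and (F5) from the frame, and define $S$ as before. Parts 2 and 3 of Lemma 3.1 still hold. So does Lemma 3.2, with $X=Y$. The lower bound of Theorem 3.1 therefore holds unchanged, while $F_0$ now has length $O(g^3L)$.

Assume $\varepsilon<1/2$. Take $b=\lceil3/\varepsilon\rceil$, $c=2b$, $\delta=1/b$ and $g=\lceil L^\delta\rceil$, so that $g^b=\Theta(L)$. Apply Proposition 3.2, and output $F_0$ together with the lifts of $C_t$ for all $t\in O$. Since $O$ is hitting, this is a CNF for $S$. Its length is $N=O(L^{2+\delta})$.

If the sentence is true, then $\mathrm{len}(S)=O(g^3L+g^{b+1}L^\delta)=O(L^{1+3\delta})$. If it is false, then $\mathrm{cnf}(S)=\Omega(L^{2-\delta})$. The gap is $\Omega(L^{1-4\delta})$, whereas $N^{1/2-\varepsilon}=O(L^{1+\delta/2-2\varepsilon})$. Since $\delta\le\varepsilon/3$, the gap is the larger of the two for large $L$. ∎
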